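# Mean-Field Annealing With Arbitrary Site Visitation Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study asynchronous mean-field updates for an arbitrary cost function on $N$ sites and $K$ labels, with no bound on the time between two visits to a site. For costs bounded by one, a fixed temperature $T$, and $\rho\le\min\{T,1/2\}$, we show that any sequence of updates which moves the state by more than $\rho$ contains a single step longer than $\rho^k$, where $k=k(N,K)$. We deduce that the iterates converge as $T\to0$ to a one-site optimal factorial distribution, provided that $1/T$ varies by $O(T^m)$ per sweep, where $m=m(N,K)$. A sweep is any finite block of updates that contains all sites. In particular, cooling logarithmically in the number of sweeps guarantees convergence for every cost function, schedule, and initial condition. No power law does so. For each $\alpha>0$, we construct a cost function on seven sites, with $K$ depending on $\alpha$, together with a schedule and an initial condition for which annealing at $T_n=n^{-\alpha}$ does not converge.

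**Index Terms**—Deterministic annealing, mean-field approximation, asynchronous updates, cooling schedules, o-minimal structures.

## 1 Introduction

*Mean-field annealing* treats a partitioning problem by minimizing a free energy over factorial distributions while the temperature is lowered [1], [2], [3]. Hofmann, Puzicha, and Buhmann [1, Theorem 1 and Corollary 1] derived the stationary equations for arbitrary partitioning costs. They also stated that asynchronous updates converge under *any* schedule which visits each site infinitely often. Their argument shows that the free energy decreases and is bounded below at a fixed temperature. It gives no estimate for the motion of the iterates, and it does not address the limit $T\to0$.

Later convergence results for the iterates restrict the schedule or the interactions. Koiran [4] treated sequential iteration in continuous Hopfield networks. Xu and Yin used the Kurdyka–Łojasiewicz inequality for cyclic block updates [5] and for updates with bounded gaps between visits [6]. Baqué et al. [7] applied it to cyclic mean-field updates with a proximal term. Contraction rates hold under weak-dependence conditions at a fixed point [8], [9]. In all of these results the objective is fixed. Cooling conditions are classical for simulated annealing [10], [11], and annealed variational inference has been analyzed for Gaussian mixtures [12]. We know of no published cooling condition for mean-field updates with general costs and unrestricted schedules.

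In this generality, three questions arise:

1) How far can the iterates travel by *small steps*, if some sites may be neglected for arbitrarily long periods?
2) Does *one cooling law* guarantee convergence for all costs and all schedules?
3) How *fast* can such a law be?

Section 2 fixes the notation. Section 3 answers the first question with a bound that is polynomial in the temperature and uniform over normalized costs and schedules. The bound also gives a convergence rate at a fixed temperature.

Section 4 extends the convergence statement of [1] to vanishing temperature and keeps its freedom in the cost function, the schedule, and the initial condition. Among the regular cooling laws specified there, those which always give convergence are exactly the subpolynomial ones. All proofs are given in the Appendix.

## 2 Mean-Field Updates and Visitation Schedules

Let $\mathcal H:\{1,\dots,K\}^N\to\mathbb R$ be a cost function, with $K\ge2$. A factorial distribution is a point $q=(q_{i\nu})$ of the product $\mathcal Q$ of $N$ closed probability simplices. Distances in $\mathcal Q$ are measured in the $\ell^1$ norm $|\cdot|$. With $\beta=1/T$, the generalized free energy divided by $T$ is

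$$G(q,\beta)=\beta\langle\mathcal H\rangle_q+\sum_{i,\nu}q_{i\nu}\log q_{i\nu}.$$

The *mean field* $h_{i\nu}(q)$ is the expected cost when site $i$ has label $\nu$ and the other sites are distributed according to $q$. An *update* of site $i$ replaces $q_i$ by $R_i(q,\beta)$, where

$$R_{i\nu}(q,\beta)=\frac{e^{-\beta h_{i\nu}(q)}}{\sum_\mu e^{-\beta h_{i\mu}(q)}}.$$

We call $r_i(q,\beta)=|q_i-R_i(q,\beta)|$ the *residual* of site $i$. The mean-field equations of [1] state that all residuals vanish.

An update lowers $G(\cdot,\beta)$ by the relative entropy of the old marginal with respect to the new one. By Pinsker's inequality,

$$G(q^{\rm old},\beta)-G(q^{\rm new},\beta)\ge\tfrac12|q^{\rm old}-q^{\rm new}|^2.\tag{1}$$

Multiplying $\mathcal H$ and $T$ by the same positive constant leaves the updates unchanged, so we may normalize to $|\mathcal H|\le1$. The softmax map is 1-Lipschitz from $\ell^\infty$ to $\ell^1$. Hence, for normalized costs,

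$$|h_{i\nu}(q)-h_{i\nu}(q')|\le|q-q'|,\qquad |R_i(q,\beta)-R_i(q',\beta')|\le\beta|q-q'|+|\beta-\beta'|.\tag{2}$$

A *run* starts from any $q(0)\in\mathcal Q$ and obtains $q(t)$ by updating a site $i_t$ at inverse temperature $\beta(t)>0$. We put $\beta(0)=\beta(1)$. The sequence $(i_t)$ is a *visitation schedule* if every site occurs infinitely often. Every such schedule can be cut at times $0=t_0<t_1<\cdots$ into *sweeps* $t_{n-1}<t\le t_n$, each of which contains all sites. Any such division may be used, and the lengths of the sweeps are unrestricted. We write

$$q^n=q(t_n),\qquad \beta_n=1/T_n=\beta(t_n),\qquad V_n=\sum_{t_{n-1}<t\le t_n}|\beta(t)-\beta(t-1)|.$$

## 3 Updates at a Fixed Temperature

Inequality (1) controls the sum of the squared steps. In a very long sweep this sum can be tiny even though the steps add up to a large displacement. Our first result limits this effect, independently of the number of steps.

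THEOREM 1. *For all $N$ and $K$ there is an integer $k\ge1$ with the following property. Let $|\mathcal H|\le1$, $\beta>0$, and $0<\rho\le\min\{1/\beta,1/2\}$. Let $q(0),\dots,q(L)\in\mathcal Q$ be a sequence in which $q(t)$ differs from $q(t-1)$ at most at site $i_t$, and suppose that*

$$|q(t)-q(t-1)|\le\rho^k,\qquad r_{i_t}(q(t-1),\beta)\le\rho^k\qquad(1\le t\le L).\tag{3}$$

*Then $|q(L)-q(0)|\le\rho$.*

For exact updates at inverse temperature $\beta$, the two quantities in (3) coincide. Stating them separately will let the temperature change within a sweep. Nothing is assumed about the residuals of the sites that are not being updated.

COROLLARY 1. *Let $|\mathcal H|\le1$, and consider a run at constant $\beta$ under any visitation schedule.*

*(a) For $0<\rho\le\min\{1/\beta,1/2\}$, there are at most $(4\beta+2N\log K)\rho^{-2k}$ nonoverlapping time intervals over which the state moves by more than $\rho$.*

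*(b) The run converges to a solution $q^*$ of the mean-field equations, and*

$$\sup_{t\ge t_n}|q(t)-q^*|=O\big(n^{-1/(4k^2)}\big).$$

*The implied constant may depend on the run.*

The proof of (b) follows the Łojasiewicz method of [5], [6], [7]. Theorem 1 takes the place of the bound on the gaps between visits.

## 4 Annealing

### 4.1 Convergence Under Slow Cooling

A cooling condition has to refer to the visits, and not only to the clock. Take two sites with labels $x_1,x_2\in\{0,1\}$ and $\mathcal H=x_2(1+x_1)$, and let $\beta(t)\to\infty$ with bounded increments. Write $p_i$ for the probability of $x_i=1$. An update of site 2 gives $0<p_2<e^{-\beta}$, and an update of site 1 gives $p_1=1/(1+e^{\beta p_2})$. At late times, updating site 1 directly after site 2 makes $p_1$ close to $1/2$. Updating only site 1 for long enough then makes $p_1$ close to $0$. Repeating this prevents convergence, however slowly $\beta(t)$ grows. We therefore measure the cooling per sweep.

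THEOREM 2. *For all $N$ and $K$ there are integers $m$ and $M$ with the following property. For every cost function $\mathcal H$ there is a set $Z\subset\mathcal Q$ of at most $M$ points such that every run, under any visitation schedule and from any initial condition, converges to a point $q^*\in Z$ whenever*

$$T_n\to0\qquad\text{and}\qquad V_n=O(T_n^m).\tag{4}$$

*The limit is one-site optimal: $q^*_{i\nu}>0$ only if $h_{i\nu}(q^*)=\min_\mu h_{i\mu}(q^*)$. The conclusions persist if the state is displaced within $\mathcal Q$ by $O(T_n^m)$ before each sweep $n$.*

The temperature need not be monotone. If it is constant on each sweep, then $T_n=cn^{-\alpha}$ satisfies (4) for $0<\alpha\le1/(m+1)$. The laws $T_n=c/\log(n+1)$ and $T_n=ce^{-\sqrt{\log n}}$ satisfy (4) for all $m$ at once. The last sentence of the theorem allows perturbations like those in the algorithm of [1], provided they decay fast enough.

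The limit need not be a hard partition, and it need not be a local minimum under joint changes of several sites. The exponents $k$ and $m$ come from an existence argument, and we do not compute them.

### 4.2 Failure of Power Laws

The exponent $m$ cannot be chosen independently of the problem size.

THEOREM 3. *For every $p>0$ there are a number of labels $K$ and a cost function $\mathcal H_0$ on seven sites, with interactions among at most three sites, such that the following holds. Let $(T_n)$ be positive and nonincreasing, with*

$$\sum_nT_n^p<\infty\qquad\text{and}\qquad\inf_nT_{n+1}/T_n>0.$$

*For every sufficiently large constant $C$, there are a strictly positive initial condition and a sequence of sweeps such that the run for $C\mathcal H_0$, with temperature $T_n$ throughout sweep $n$, does not converge.*

This covers all power laws and geometric cooling. Coordinate descent can cycle on general objectives, as Powell showed [13]. Here the failure is caused by the cooling, since Corollary 1 gives convergence at each fixed temperature.

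The example uses a specially chosen initial condition and sweeps whose lengths grow polynomially in $1/T_n$. It makes no assertion about typical runs, about sweeps that are permutations, or about iterating to convergence at each temperature.

Together, Theorems 2 and 3 give an exact criterion for regular cooling laws.

COROLLARY 2. *Let $(\beta_n)$ be positive, increasing, concave, and unbounded, and suppose that $\alpha=\lim_n\log\beta_n/\log n$ exists. Use the inverse temperature $\beta_n$ throughout sweep $n$. Then the run converges for all $N$, $K$, and $\mathcal H$, all sequences of sweeps, and all initial conditions if and only if $\alpha=0$.*

## 5 Conclusion

We have analyzed mean-field annealing without restricting the gaps between visits. First, a displacement of the iterates forces a single step of polynomially related size, uniformly over normalized costs and schedules. This gives quantitative convergence at a fixed temperature.

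Second, the iterates converge as the temperature tends to zero if the inverse temperature varies by at most a suitable power of $T$ per sweep. The power depends only on the numbers of sites and labels.

Third, no single power serves all problems, even with seven sites. Among the cooling laws of Corollary 2, subpolynomial cooling is therefore necessary and sufficient for a guarantee that covers all costs, schedules, and initial conditions. The growth of the best exponents with $N$ and $K$ remains open.

## APPENDIX

We use the following published results. A set or function is *definable* from given functions if it can be described using those functions, real polynomials, equalities, inequalities, logical connectives, and quantifiers over the reals.

**(F1)** Let $\xi_1,\dots,\xi_r$, $r\ge1$, be real analytic functions on an interval which are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(\xi_1,\dots,\xi_r,e^{\xi_1},\dots,e^{\xi_r})$ has transcendence degree at least $r+1$ over $\mathbb R$ (Ax [14]).

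**(F2)** A real analytic set with a nonisolated point contains a nonconstant analytic arc. Near a critical point $x^*$ of a real analytic function $F$, one has $|F(x)-F(x^*)|\le C|\nabla F(x)|$. These are consequences of curve selection and of the gradient inequality [15].

**(F3)** If $\mu:(0,1/2]\to(0,\infty)$ is definable from the restriction of $\exp$ to $[-1,1]$, then $\mu(\rho)\ge\rho^\kappa$ for some $\kappa$ and all small $\rho$. This is polynomial boundedness [16].

**(F4)** The sets definable from the unrestricted exponential form an o-minimal structure [17]. Hence the members of a definable family have a bounded number of connected components, and points can be selected definably from its nonempty members. Definable functions of one variable are eventually $C^1$ and monotone, and so are their derivatives [18].

The proof of Theorem 1 needs two lemmas. The first is a direct application of Ax's theorem, for which we claim no novelty. It must allow weights on the boundary of $\mathcal Q$.

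LEMMA 1. *For any $\mathcal H$, $\beta\ge0$, and $\pi\in\mathcal Q$, only finitely many $q\in\mathcal Q$ satisfy*

$$q_{i\nu}=\frac{\pi_{i\nu}e^{-\beta h_{i\nu}(q)}}{\sum_\mu\pi_{i\mu}e^{-\beta h_{i\mu}(q)}}\qquad\text{for all }i,\nu.$$

PROOF. Every solution has the same support as $\pi$. Choose a label $\nu_i$ in the support of each $\pi_i$, and use the coordinates $\xi_{i\nu}=\log(q_{i\nu}/q_{i\nu_i})$ for the other labels in the support. Then $q$ is a rational function of the $e^{\xi_{i\nu}}$, and the equations read

$$\xi_{i\nu}=\log(\pi_{i\nu}/\pi_{i\nu_i})-\beta\big(h_{i\nu}(q)-h_{i\nu_i}(q)\big).\tag{5}$$

Their solutions form a compact analytic set. If this set is infinite, it contains a nonconstant analytic arc by (F2).

Along the arc, choose a maximal family $\xi_1,\dots,\xi_r$ of coordinates that are linearly independent over $\mathbb Q$ modulo constants. Then $r\ge1$, and every $e^{\xi_{i\nu}}$ is algebraic over $\mathbb R(e^{\xi_1},\dots,e^{\xi_r})$. Since $h$ is polynomial in $q$, (5) shows that $\xi_1,\dots,\xi_r$ are algebraic over this field as well. This contradicts (F1). □

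LEMMA 2. *There is an integer $\kappa=\kappa(N,K)\ge1$ such that, whenever $|\mathcal H|\le1$, $0<\rho\le1/2$, $0\le\beta\le1/\rho$, and $\bar q\in\mathcal Q$, some radius $s\in(\rho/4,\rho/2)$ satisfies*

$$\max_ir_i(q,\beta)\ge\rho^\kappa\qquad\text{for all }q\in\mathcal Q\text{ with }|q-\bar q|=s.$$

PROOF. We absorb the large part of the exponent into a free parameter $\pi\in\mathcal Q$. Put

$$\tilde R_{i\nu}(q)=\frac{\pi_{i\nu}e^{-\beta(h_{i\nu}(q)-h_{i\nu}(\bar q))}}{\sum_\mu\pi_{i\mu}e^{-\beta(h_{i\mu}(q)-h_{i\mu}(\bar q))}}.$$

The choice $\pi=R(\bar q,\beta)$ gives $\tilde R(q)=R(q,\beta)$. Define

$$\mu(\rho)=\inf_{\mathcal H,\beta,\bar q,\pi}\ \ \sup_{\rho/4<s<\rho/2}\ \ \min_{q\in\mathcal Q,\ |q-\bar q|=s}\ \ \max_i|q_i-\tilde R_i(q)|,$$

where $|\mathcal H|\le1$, $0\le\beta\le1/\rho$, and $\bar q,\pi\in\mathcal Q$. The spheres are nonempty because $K\ge2$ and $s<1/4$. By (2), all arguments of the exponential lie in $[-1,1]$. Thus $\mu$ is definable as required in (F3).

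Fix $\rho_0\in(0,1/2]$. The admissible tuples $(\rho,\mathcal H,\beta,\bar q,\pi)$ with $\rho\ge\rho_0$ form a compact set. For each tuple, $q=\tilde R(q)$ has finitely many solutions, by Lemma 1 with weights proportional to $\pi_{i\nu}e^{\beta h_{i\nu}(\bar q)}$. Choose $s\in(\rho/4,\rho/2)$ whose sphere avoids them.

For this $s$, the inner minimum is bounded away from zero on a neighborhood of the tuple. Otherwise, continuity and the compactness of $\mathcal Q$ would produce a solution on the sphere. A finite cover now shows that $\mu$ is bounded away from zero on $[\rho_0,1/2]$.

In particular $\mu$ is positive, and (F3) gives $\mu(\rho)>\rho^\kappa$ for some $\kappa$ and all small $\rho$. After increasing $\kappa$, this holds on all of $(0,1/2]$. □

PROOF OF THEOREM 1. We use induction on $N$. For $N=1$, the map $R_1$ is constant. If $L\ge1$, then $q(0)$ is within $\rho^k$ of its value and $q(L)$ is within $2\rho^k$. Thus $k=3$ suffices.

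Let $k'$ be an exponent for $N-1$ sites, and let $\kappa=\kappa(N,K)$. Put

$$\sigma=\rho^{\kappa+3},\qquad k=(\kappa+3)k',$$

so that $\rho^k=\sigma^{k'}\le\sigma\le\rho/8$. Suppose that $|q(L)-q(0)|>\rho$.

Take $s$ from Lemma 2 with $\bar q=q(0)$, and let $t$ be the first time with $|q(t)-q(0)|\ge s$. The segment from $q(t-1)$ to $q(t)$ meets the sphere at a point within $\sigma$ of $q(t)$. At that point some site $i$ has residual at least $\rho^\kappa$. By (2), $r_i$ has Lipschitz constant $1+\beta\le3/(2\rho)$. Hence every $q$ with $|q-q(t)|\le\sigma$ satisfies

$$r_i(q,\beta)\ge\rho^\kappa-3\sigma/\rho\ge\rho^\kappa/4>\rho^k.$$

By (3), site $i$ is never selected from a state in this ball.

Since $|q(L)-q(t)|>\rho/2-\sigma>\sigma$, there is a first time $t'>t$ with $|q(t')-q(t)|>\sigma$. None of the steps $t+1,\dots,t'$ selects site $i$. Averaging $\mathcal H$ over the frozen marginal $q_i(t)$ gives a cost on $N-1$ sites which is bounded by one and has the same residuals at those sites. The induction hypothesis, with $\sigma$ in place of $\rho$, yields $|q(t')-q(t)|\le\sigma$. This is a contradiction. □

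In the next two proofs, $s_n$ is the largest step of sweep $n$. We write $\delta_n$ for the diameter of the set of states in that sweep, including the state from which it starts. Applying (2) to the last update of each site in the sweep gives

$$\max_ir_i(q^n,\beta_n)\le\beta_n\delta_n+V_n.\tag{6}$$

PROOF OF COROLLARY 1. The range of $G(\cdot,\beta)$ has length at most $2\beta+N\log K$. By Theorem 1, each interval in (a) contains a step longer than $\rho^k$. By (1), this step lowers $G$ by at least $\rho^{2k}/2$. This proves (a).

By (a), the run is a Cauchy sequence. Its limit $q^*$ solves the mean-field equations by (6), so it is an interior critical point of $G$. Up to an additive constant at each site, the partial derivatives of $G$ are $\log q_{i\nu}-\log R_{i\nu}(q,\beta)$. Near $q^*$, the gradient along $\mathcal Q$ is therefore $O(\max_ir_i)$.

Put $\varepsilon_n=G(q^n,\beta)-G(q^*,\beta)\ge0$. By (F2) and (6), $\varepsilon_n=O(\delta_n)$. For large $n$, Theorem 1 gives $s_n\ge(\delta_n/2)^k$. Hence $\varepsilon_{n-1}-\varepsilon_n\ge c\,\varepsilon_n^{2k}$ for some $c>0$. Summing and using monotonicity gives $\varepsilon_n^{2k}=O(1/n)$.

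All steps after time $t_n$ have length at most $\sqrt{2\varepsilon_n}$. For large $n$, Theorem 1 therefore bounds the diameter of the rest of the run by $(2\varepsilon_n)^{1/(2k)}$. This proves (b). □

PROOF OF THEOREM 2. Condition (4) is invariant under rescaling, so assume $|\mathcal H|\le1$. We trap the free energy in a narrow moving band. Trapping values near critical levels is a familiar device for a fixed objective; see, e.g., [19]. With $k$ and $\kappa$ as above, put

$$e(a)=k(a\kappa+2)+1,\qquad a_*=2e(1)+2,\qquad m=2e(a_*)+2.$$

Statements about $n$ or $\beta$ below are meant for sufficiently large values. If the state is displaced before a sweep, the sweep starts from the displaced state.

*Step 1: Approximate solutions lie near finitely many curves.* For $a\in\{1,a_*\}$, let

$$A_a(\beta)=\{q\in\mathcal Q:\max_ir_i(q,\beta)<\beta^{-a\kappa}\}.$$

This set is nonempty, since by (1) it contains the minimizers of $G(\cdot,\beta)$. By (F4), it has at most $M=M(N,K)$ components. Apply Lemma 2 with $\rho=\beta^{-a}$, centered at any of its points. The resulting sphere misses $A_a(\beta)$, so every component has diameter at most $\beta^{-a}$.

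Select points of $A_a(\beta)$ definably, one after another, each farther than $\beta^{-a}$ from the earlier ones. Repeat the last point when this is no longer possible. We obtain definable curves $\zeta_{a,1}(\beta),\dots,\zeta_{a,M}(\beta)$ such that every point of $A_a(\beta)$ is within $\beta^{-a}$ of one of them. By (F4), these curves converge as $\beta\to\infty$. Let $Z$ be the set of limits for $a=1$.

*Step 2: Sweeps with small steps end near these curves.* For any fixed constant $C$ and $a\in\{1,a_*\}$, we claim that

$$s_n\le CT_n^{e(a)}\quad\Longrightarrow\quad\delta_n\le T_n^{a\kappa+2}\ \text{ and }\ q^n\in A_a(\beta_n).\tag{7}$$

By (2), at each update in sweep $n$ the selected site has residual at most $s_n+V_n$ with respect to $\beta_n$. This is at most $T_n^{k(a\kappa+2)}$. Theorem 1 with $\rho=T_n^{a\kappa+2}$, applied to every part of the sweep, gives the bound on $\delta_n$. Then (6) gives $q^n\in A_a(\beta_n)$.

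*Step 3: The free energy is trapped.* Write $G_n=G(q^n,\beta_n)$. We have $|\partial G/\partial\beta|\le1$. For fixed $a$, the modulus of continuity of $x\log x$ shows that moving $q$ by $O(\beta^{-a})$ changes $G$ by $O(\beta^{1-a})$. Together with (1) and (4), these facts give, for every 3-Lipschitz function $c$,

$$G_n-c(\beta_n)\le G_{n-1}-c(\beta_{n-1})-\tfrac12s_n^2+O(T_n^{m-1}).\tag{8}$$

The error term includes any displacement before the sweep.

Call sweep $n$ *quiet* if $s_n\le T_n^{e(a_*)}$. Since $m-1>2e(a_*)$, every sweep that is not quiet strictly lowers $G_n-c(\beta_n)$. Taking $c(\beta)=-2\beta$ shows that infinitely many sweeps are quiet, because $G_n+2\beta_n\ge\beta_n-N\log K\to\infty$.

Let $c_j(\beta)=G(\zeta_{a_*,j}(\beta),\beta)$ and $W(\beta)=\beta^{2-a_*}$. By (7), every quiet sweep satisfies

$$|G_n-c_j(\beta_n)|<W(\beta_n)\quad\text{for some }j.\tag{9}$$

The derivative $c_j'$ has a limit by (F4). This limit lies in $[-1,1]$, since $|c_j|\le\beta+N\log K$. Thus the functions $c_j\pm2W$ are eventually 3-Lipschitz. Their order is eventually constant, again by (F4). Consequently,

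$$U(\beta)=\bigcup_{j=1}^M\big[c_j(\beta)-2W(\beta),\ c_j(\beta)+2W(\beta)\big]$$

consists of a fixed number of disjoint intervals. Each has length at most $4MW(\beta)$, and their endpoints are 3-Lipschitz functions of $\beta$.

Let $c$ be such an endpoint. It is at distance at least $2W$ from every $c_j$. Suppose that $G_{n-1}\le c(\beta_{n-1})$ but $G_n>c(\beta_n)$. By (8),

$$0<G_n-c(\beta_n)=O(T_n^{m-1})=o(W(\beta_n)).$$

Then (9) fails, so the sweep is not quiet. It therefore lowers $G_n-c(\beta_n)$, which is a contradiction.

No endpoint can thus be crossed upward, and $G_n$ eventually stays on one side of each. At the infinitely many quiet sweeps, $G_n$ lies in the interior of $U(\beta_n)$. Hence there is one interval $[c^-,c^+]$ of $U$ with $c^-(\beta_n)<G_n\le c^+(\beta_n)$ for all large $n$.

*Step 4: Convergence.* Inequality (8) with $c=c^-$ gives

$$\tfrac12s_n^2\le4MW(\beta_{n-1})+O(T_n^{m-1})=O\big(T_n^{2e(1)}\big).$$

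By (7) with $a=1$, we have $\delta_n\to0$ and $q^n\in A_1(\beta_n)$. Thus the distance from $q^n$ to $Z$ tends to zero, and $|q^n-q^{n-1}|\to0$. Since $Z$ is finite, $q^n$ converges to a point $q^*\in Z$. Since $\delta_n\to0$, so does the whole run.

Finally, suppose that $h_{i\nu}(q^*)>h_{i\mu}(q^*)$. Then late updates of site $i$ give $q_{i\nu}\le e^{-\gamma\beta(t)}$ for some $\gamma>0$, so $q^*_{i\nu}=0$. □

For Theorem 3 we need a site whose response imitates $\theta\mapsto1/\theta$ to high order. Matching moments to obtain highly degenerate mean-field models goes back to Ellis and Newman [20].

LEMMA 3. *For every integer $d\ge2$ there are an even $K$ and real numbers $c_1,\dots,c_K$ such that*

$$\psi(\theta):=\frac{\sum_\nu c_\nu e^{-\theta c_\nu}}{\sum_\nu e^{-\theta c_\nu}}=\frac1\theta+O(|\theta-1|^d)\qquad(\theta\to1).$$

PROOF. Gauss–Laguerre quadrature gives distinct nodes $x_0,\dots,x_d$ and positive numbers $\omega_0,\dots,\omega_d$ with

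$$\sum_i\omega_ix_i^je^{-x_i}=j!\qquad(0\le j\le d).\tag{10}$$

The Jacobian of the left side with respect to the nodes is invertible. Indeed, a vanishing combination of its rows gives a polynomial $P$ of degree at most $d$ such that $P'-P$ vanishes at all $d+1$ nodes. This forces $P=0$.

By the implicit function theorem, (10) also has a solution with positive rational $\omega_i$. Let the list $(c_\nu)$ contain each $x_i$ an even number of times, proportional to $\omega_i$. Up to a constant factor, $\sum_\nu e^{-\theta c_\nu}=1/\theta+O(|\theta-1|^{d+1})$. Logarithmic differentiation proves the claim. □

PROOF OF THEOREM 3. Fix an integer $d\ge\max\{3,p+2\}$, and take $K$ and $\psi$ from Lemma 3. The function $\psi$ is strictly decreasing. Near $1$, its inverse $\chi$ satisfies

$$\chi(x)=1/x+O(|x-1|^d),\qquad\chi'(x)=-1+O(|x-1|).\tag{11}$$

*Step 1: The cost function.* The sites are named $u,v,\lambda,y_1,y_2,z_1,z_2$. At $u$ and $v$, label $\nu$ carries the charge $c_\nu$. At the other sites, half of the labels carry $+1$ and half carry $-1$. The name of a site also denotes its charge. Put

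$$f=y_1-y_2,\quad g=z_1-z_2,\quad\varphi=f+g,\quad w=u-1,$$

$$\mathcal H_0=fg+w\varphi+\lambda(uv-1).$$

This cost is affine in each charge, so its expectation is the same expression in the mean charges. From now on the letters denote mean charges. An update sets the mean of a site to the unique value that satisfies *its equation*:

$$\begin{aligned}
u&:\ \varphi+\lambda v=T\chi(u), & v&:\ \lambda u=T\chi(v),\\
y_1&:\ g+w=-T\operatorname{artanh}y_1,\qquad & y_2&:\ g+w=T\operatorname{artanh}y_2,\\
z_1&:\ f+w=-T\operatorname{artanh}z_1, & z_2&:\ f+w=T\operatorname{artanh}z_2,\\
\lambda&:\ uv=P(\lambda):=1-T\operatorname{artanh}\lambda.
\end{aligned}$$

Running $C\mathcal H_0$ at temperature $T_n$ is the same as running $\mathcal H_0$ at $T_n/C$. We may therefore work with $\mathcal H_0$ and assume that $T_1$ is as small as needed and that $4\sum_nT_n^{d-2}\le1$. In particular,

$$4\sum_{j\ge n}T_j^d\le T_n^2.\tag{12}$$

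Let $\eta=\inf_nT_{n+1}/T_n$. Implied constants below depend only on $d$, $\psi$, and $\eta$. Write $D$ for the maximum-norm distance of $(y_1,y_2,z_1,z_2)$ from $(\frac12,\frac12,0,0)$.

*Step 2: Backward moves.* We construct the run backward in time. Suppose the equation of site $i$ holds. The *move* $i\to j$ changes the mean of $i$ alone, so that the equation of $j$ holds. Updating $i$ undoes this move. A chain of moves, read in reverse, is therefore an exact run, in which each site is updated at the temperature at which its equation was imposed. We use three kinds of chains at a fixed temperature $T$.

A *cycle* is the chain $u\to\lambda\to v\to\lambda\to u$. Consider consecutive cycles, starting from $v_0$ and $\lambda_0$ with $|\lambda_0|\le2T$. Cycle $j$ computes

$$u_j=\frac{P(\lambda_{j-1})}{v_{j-1}},\quad\lambda_j'=\frac{T\chi(v_{j-1})}{u_j},\quad v_j=\frac{P(\lambda'_j)}{u_j},\quad\lambda_j=\frac{T\chi(u_j)-\varphi_j}{v_j}.$$

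Here $\varphi_j$ is the value of $\varphi$ during the cycle, and it may change between cycles. A cycle does not use the value of $u$ with which it starts.

Put $\Psi=T/P$. As long as $|u_j-1|,|v_j-1|\le2T$ and $|\varphi_j|\le3T^d$, (11) gives

$$\lambda'_j=\Psi(\lambda_{j-1})+O(T^{d+1}),\qquad\lambda_j=\Psi(\lambda_j')-\varphi_j+O(T^{d+1}).$$

All these values lie in $[-2T,2T]$. On this interval $\Psi$ is a contraction with constant $O(T^2)$ and fixed point $\lambda^*$. For $j\ge d$, it follows that $\lambda_j'=\lambda^*+O(T^{d+1})$ and $\lambda_j=\lambda^*-\varphi_j+O(T^{d+1})$. Since $u_{j+1}/u_j=P(\lambda_j)/P(\lambda_j')$, we obtain

$$u_{j+1}-u_j=\begin{cases}O(T^2),&j<d,\\ T\varphi_j+O(T^{d+2}),&j\ge d.\end{cases}\tag{13}$$

A *visit* to $x\in\{y_1,y_2,z_1,z_2\}$ is the chain $u\to x\to u$. Its first move replaces $w$ by the *target* $\tau_x$, the value of $w$ at which the equation of $x$ holds. Its second move restores the equation of $u$. This changes $\varphi$ by

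$$\Delta\varphi=T\big(\chi(1+\tau_x)-\chi(1+w)\big)=-T(\tau_x-w)(1+O(T)),\tag{14}$$

where $w$ is the value before the visit and $|w|,|\tau_x|\le T$. The mean of $x$ changes by $\pm\Delta\varphi$. The values of $v$ and $\lambda$ are untouched, so visits can be inserted between the cycles in (13).

An *excursion* is a visit to $y_1$ in which the loop $y_1\to z_1\to y_2\to z_2\to y_1$ is repeated before the return to $u$. Assume that $D\le2T$ and $|w|\le T$ when the loops begin. While the four means stay in $[-3/4,3/4]$, their equations keep $f$ and $g$ of order $T$.

The first loop changes each mean by $O(T)$. In each later loop, the first move takes $f+w$ from $T\operatorname{artanh}z_1+O(T^2)$ to $-T\operatorname{artanh}z_1$. The second move takes $g+w$ from $-T\operatorname{artanh}y_1+O(T^2)$ to $T\operatorname{artanh}y_1+O(T^2)$. Hence

$$\Delta y_1=-2T\operatorname{artanh}z_1+O(T^2),\qquad\Delta z_1=2T\operatorname{artanh}y_1+O(T^2).$$

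Up to a local error $O(T^2)$, this is the Euler scheme with step $T$ for

$$\dot y=-2\operatorname{artanh}z,\qquad\dot z=2\operatorname{artanh}y.$$

This system conserves $\int_0^y\operatorname{artanh}+\int_0^z\operatorname{artanh}$. Its orbit through $(\frac12,0)$ is periodic, lies in $[-\frac12,\frac12]^2$, and passes through $(-\frac12,0)$. Let $\Theta$ be the period, and perform $\lceil\Theta/T\rceil$ loops. By the discrete Gronwall inequality, $(y_1,z_1)$ follows this solution within $O(T)$.

Thus $y_1\le-1/4$ at some time, and at the end $D=O(T)$. The equation of $y_1$ holds before and after the loops with the same $w$, so the net change in $g$ is $O(T^2)$. The return to $u$ changes $y_1$ by $O(T)$. It produces the same $\varphi$ as an ordinary visit, because $u,v,\lambda$ were frozen during the loops.

Consequently, there is an absolute constant $C_0\ge2$ such that an excursion ends with $D\le C_0T$ and changes $g$ by at most $C_0T^2$.

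*Step 3: One sweep.* Choose an infinite set $\mathcal E$ of indices such that the temperatures at consecutive members decrease by a factor of at least $C_0$. Let $n^*$ be the least member of $\mathcal E$ with $n^*\ge n$. Denote the following conditions by $(I_n)$:

$$\tfrac12T_n^d\le\varphi\le2T_n^d,\qquad|\lambda|\le2T_n,\qquad\tfrac14T_n\le v-1\le\tfrac34T_n,$$

$$D\le C_0T_{n^*}+4\sum_{j\ge n}T_j^d,\qquad|g|\le C_0\sum_{j\in\mathcal E,\ j\ge n}T_j^2+8\sum_{j\ge n}T_j^d.$$

From a state satisfying $(I_{n+1})$, we construct a chain at temperature $T=T_n$ which leads from $u$ through all sites back to $u$ and ends in a state satisfying $(I_n)$.

By (12) and $(I_{n+1})$, we have $D=O(T)$ and $f,g=O(T^2)$. With $J=\operatorname{artanh}\frac12\approx0.55$, the targets are

$$\tau_{y_1}=-JT+O(T^2),\qquad\tau_{z_1},\tau_{z_2}=O(T^2),\qquad\tau_{y_2}=JT+O(T^2).$$

These estimates persist when the four means change by $O(T^d)$. The chain has three parts.

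1) Perform $d$ cycles. By $(I_{n+1})$ and (13), we then have $-T<w<-\eta T/5$. Since $\varphi\ge\eta^dT^d/2$, further cycles increase $w$ in steps of order $T^{d+1}$. Visit each of $z_1,z_2$ after the first cycle in which $w$ reaches or passes its target. Neither visit alters the target of the other. By (14), each changes $\varphi$ by $O(T^{d+2})$.

2) Continue the cycles until $w\ge\tau_{y_2}-(\varphi+T^d)/T$ for the first time, and visit $y_2$. The overshoot is $O(T^{d+1})$, so (14) gives $\varphi=-T^d+O(T^{d+1})$.

3) Continue the cycles. After the first of them, $w$ decreases in steps of order $T^{d+1}$. When $w\le\tau_{y_1}+2T^{d-1}$ for the first time, visit $y_1$, making this visit an excursion if $n\in\mathcal E$. By (14), now $\varphi=T^d+O(T^{d+1})$.

During all cycles we have $|w|\le T$, $v=1-w+O(T^2)$, and $|\varphi|\le3T^d$. This justifies the use of (13) inductively. At the end, $v=1+JT+O(T^2)$ and $|\lambda|\le2T$, so the first line of $(I_n)$ holds.

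Each ordinary visit changes one of the four means by at most $4T^d$. This gives the second line of $(I_n)$ when $n\notin\mathcal E$. If $n\in\mathcal E$, the excursion starts with $D\le C_0T_{(n+1)^*}+T^2\le2T$, and the second line follows from the bounds in Step 2. The whole chain has $O(T_n^{-d})$ moves.

*Step 4: An infinite run.* For each $L$, the state

$$y_1=\tfrac12+T_{L+1}^d,\quad y_2=\tfrac12,\quad z_1=z_2=\lambda=0,\quad u=1,\quad v=1+\tfrac12T_{L+1}$$

satisfies $(I_{L+1})$. Apply Step 3 for $n=L,L-1,\dots,1$. Each chain ends with the equation of $u$ satisfied, so the next chain can start there. The very first move will not be reversed and needs no such condition.

Let sweep $n$ list, in reverse order, the sites at which the moves of chain $n$ arrive. We obtain an exact run of $L$ sweeps at temperatures $T_1,\dots,T_L$. Its initial means are those at the end of chain 1, and its first update, of $u$, leaves them unchanged. Realize these means by marginals proportional to an exponential of the charge. These initial conditions lie in a compact subset of the interior of $\mathcal Q$ which does not depend on $L$.

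In each of these runs, $y_1\ge1/4$ at the start of every sweep, and $y_1\le-1/4$ at some time in every sweep $n\in\mathcal E$ with $n\le L$. The length of sweep $n$ is bounded independently of $L$. A diagonal argument gives a subsequence of values of $L$ along which the initial conditions converge and each sweep is eventually the same list of sites. Updates are continuous, so the limiting run satisfies both inequalities infinitely often. It does not converge. □

PROOF OF COROLLARY 2. Concavity gives $V_n=\beta_n-\beta_{n-1}\le\beta_n/(n-1)$ for $n\ge2$. If $\alpha=0$, this is $O(\beta_n^{-m})$ for every $m$, and Theorem 2 applies. If $\alpha>0$, then $\sum_nT_n^p<\infty$ for $p>1/\alpha$. The same bound on $V_n$ gives $T_{n+1}/T_n\to1$, so Theorem 3 applies. □
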